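\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\Var}{\mathrm{Var}}

\title{Model Agreement for Free via Recursive Anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two models trained independently on the same problem can be equally accurate and still make very different predictions. We ask how much data it costs to prevent this, when disagreement is the expected squared difference in predictions and the two runs share neither data nor randomness. We show that it costs essentially nothing.

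We give a black-box reduction, \emph{recursive anchoring}, that makes any training algorithm agree with itself at the rate of its own learning curve. For example, if an algorithm's error approaches its limit at rate $n^{-\beta}$ with $\beta<1$, then from the same $n$ examples we obtain the same error rate together with disagreement $O(n^{-\beta})$. We assume no convexity, realizability or successful optimization. It follows that every learnable class of bounded regressors has a canonical predictor, at least as accurate as the best model in the class, that can be \emph{estimated} at the minimax rate for excess risk plus $O(\log n/n)$. For $M$ models, the labeled sample complexity of excess risk $\alpha$ and disagreement $\gamma$ is $\Theta((1/\alpha+1/\gamma)\log M)$. Lower bounds show that neither the additive term nor the size of our ensembles can be improved in general. The reduction extends to multi-dimensional strongly convex losses, and to cross-entropy with disagreement measured in Hellinger distance.
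\end{abstract}

\section{Introduction}

Retraining a model on fresh data can change many of its predictions without changing its accuracy. This is studied as the Rashomon effect and as predictive multiplicity \citep{breiman01,marx20}, and as churn \citep{fard16,prastalo26}. More data need not help. If the labels are fair coins and we minimize empirical squared error over the two constant models $0$ and $1$, then two runs return opposite models about half of the time, however large the sample is. Replicable algorithms \citep{ilps22} remove the problem, but they need shared randomness, and often far more data than ordinary learning.

\citet{eaton26} proposed a weaker goal for regression: independent runs should have small \emph{disagreement} $D(f_1,f_2):=\E[(f_1(x)-f_2(x))^2]$. Their midpoint anchoring method rests on the fact that two models can disagree only to the extent that their average improves on them. It gives bounds for stacking, gradient boosting, neural networks and regression trees. These bounds are stated at the level of the population. For networks and trees they assume near-global minimization of the population risk, and in the worst case they guarantee disagreement $\gamma$ only at some size that may be as large as $2^{O(1/\gamma)}$.

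This leaves open the question that motivates the definition: \emph{is agreement any harder than learning?} The available arguments suggest that it is polynomially harder. With $n$ examples one can compete with the best of $M$ models up to excess risk $O(\log M/n)$ \citep{tsybakov03,audibert07}. To get agreement as well, one can pass to the convex hull and apply midpoint anchoring, but for large $M$ the rate then degrades to $\sqrt{\log M/n}$ \citep{lecue13}. Alternatively, one can average $k$ models trained on disjoint shards. This gives disagreement $O(1/k)$ and excess risk $O(k\log M/n)$, which again balance at $\sqrt{\log M/n}$. We show that this loss is unnecessary, for any class and any training algorithm.

\subsection{Our Results}

We begin with squared error and with labels and predictions in $[0,1]$. Other losses are treated in Section~\ref{sec:general}.

\subsubsection{The Recursive Anchoring Method}

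Suppose that we have two independent models, each with excess error and variance of order $\varepsilon$, and that we want to halve both quantities using their pooled data. Their midpoint halves the variance. If the two models disagree, it also reduces the error. If they agree, we train a new model $g$ on the pooled data and move the midpoint toward $g$ by a distance of at most $O(\sqrt\varepsilon)$. This short step is enough: if $g$ is near we reach it, and if $g$ is far, the curvature of the loss along the segment gives an improvement of order $\varepsilon$.

We apply this rule recursively on a binary tree of subsamples. Each short step adds variance, which could accumulate over the levels. To prevent this, each model carries a \emph{credit} that records the accuracy already gained by averaging, and we step only when the credit is zero. If the variance ever becomes large, the credit grows and the steps stop. Section~\ref{sec:recursive} shows that this feedback loses only a constant factor, whatever the height of the tree.

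\subsubsection{Agreement for Arbitrary Training Algorithms}

Let $A$ be any algorithm, such as stochastic gradient descent on a deep network. Let $L(m)$ be the median of its population error when it is trained on $m$ examples. For any target $\gamma\gtrsim\log n/n$, Theorem~\ref{thm:curve} gives a learner that uses $n$ examples, calls $A$ as a black box, and satisfies
\[
\E[D(f_1,f_2)]=O(\gamma)\qquad\text{on every distribution.}
\]
Its error is at most $L(n)+O(\gamma)$, with exponential tails, on every distribution for which
\begin{equation}\label{eq:intro}
L(m)-L(n)\le\gamma\,\frac nm\qquad\text{for all }m\le n.
\end{equation}
One more step removes the $O(\gamma)$ loss in accuracy. With probability $0.99$ the resulting model is no worse than the worse of $A$ run on the full sample and a median run of $A$ (Corollary~\ref{cor:lossless}).

\subsubsection{Agreement at the Minimax Rate for Every Class}

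Let $\varepsilon_n(\cH)$ be the distribution-free minimax excess risk of a class $\cH$ at constant confidence. For every learnable $\cH$, Theorem~\ref{thm:class} gives learners $B_n$, and for each distribution $P$ a single deterministic predictor $f^*_P$, such that
\[
\MSE(f_P^*)\le\inf_{h\in\cH}\MSE(h),\qquad
\E\|B_n(S)-f_P^*\|^2=O\Big(\varepsilon_n(\cH)+\frac{\log n}{n}\Big).
\]
The excess risk of $B_n$ obeys the same bound. In a non-convex class the best model may be non-unique and impossible to estimate. The theorem supplies an equally accurate target that can be estimated at the rate of learning. The target does not depend on $n$, so runs with different amounts of data agree too.

\subsubsection{Tightness of Our Results}

Section~\ref{sec:lower} proves three lower bounds, none of which is restricted to black-box methods. First, on a class that shatters $d$ points, even constant excess risk forces disagreement $\Omega(d/n)$. Second, the term $\log n/n$ above is necessary. Third, our learners output ensembles of $O(1/\gamma)$ models, and for some classes $\Omega(1/\gamma)$ models are needed at every sample size. In particular, no general theorem of this kind can hold for learners that output a single member of the class.

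\subsubsection{Generalizations}

The reduction holds for Lipschitz, strongly convex losses in any dimension. It also holds for cross-entropy over $V$ labels, which is not strongly convex. There, disagreement is squared Hellinger distance, and we need only $\gamma\gtrsim\log(nV)/n$.

\subsection{Interpreting the Learning Curve Condition}

Condition~\eqref{eq:intro} concerns the learning curve in the \emph{sample size}, for the algorithm that is actually run. At $m=n/2$ it asks that the last doubling of the data gained at most $2\gamma$, and its demands on earlier doublings weaken geometrically. Empirical scaling laws take the form $L(m)=L_\infty+cm^{-\beta}$ with $0<\beta<1$ \citep{kaplan20}. Then \eqref{eq:intro} holds with $\gamma=cn^{-\beta}$, whether or not $L_\infty$ is optimal in any sense. Balancing the two guarantees for shard averaging gives only $n^{-\beta/(1+\beta)}$. For such curves the total number of examples passed to $A$, over all calls, can also be kept to $O(n)$ (Section~\ref{sec:reduction}).

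Our results do not say that unmodified runs of $A$ agree, which the opening example shows to be false. The constants in our proofs are large, and we have not tried to optimize them.

\subsection{Additional Related Work}

\paragraph{Agreement and Variance}
Expected disagreement is twice the variance of the learner. \citet{kur23} show that least squares over a \emph{convex} class has variance at most the minimax rate, in fixed design and, under further assumptions, in well-specified random design. Theorem~\ref{thm:class} reaches a conclusion of this type, with a different learner, for arbitrary classes and distributions. \citet{glasgow26} bound the fluctuations of gradient-trained shallow networks uniformly in time when the mean-field loss decays fast enough.

\paragraph{Replicability and Stability}
For binary classification in VC dimension $d$, \citet{hopkins25} show that approximate replicability requires shared randomness. They also show that it requires $\widetilde\Omega(d/(\alpha^2\gamma^2))$ examples when the disagreement and its failure probability are both $\gamma$; see \citet{zhang26} for the pointwise variant. So in classification the costs of accuracy and agreement multiply, whereas we show that in regression they add. Bagging \citep{breiman96,buhlmann02} makes any bounded algorithm stable to the removal of one example \citep{soloff24} and to a change of seed \citep{williams26}. Those guarantees do not provide agreement across independent samples at the accuracy of the full-sample algorithm.

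\paragraph{Techniques}
Mixing a new model with a given one is a known way to limit churn relative to the given model \citep{fard16,jiang22}. In our setting the runs have no model in common. Geometrically shrinking steps appear in iterative localization for convex optimization \citep{feldman20}. The use of curvature along a segment underlies the star algorithm of \citet{audibert07}. Our Lemma~\ref{lem:agg} is a variant of known aggregation results \citep{audibert07,lecue14,kanade22}, which we prove in the form we need. The credit follows a recursion of the type studied by \citet{derrida14}. Our lower bounds use the Cram\'er--Rao inequality, in the spirit of \citet{derumigny23}, and the Borsuk--Ulam theorem, which \citet{chase24} applied to replicability.

\section{Preliminaries and Clipping Lemmas}

Let $\cX$ be a standard Borel space and $P$ a distribution on $\cX\times[0,1]$. A \emph{model} is a measurable function $f:\cX\to[0,1]$. We write
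\[
\|f\|^2=\E[f(x)^2],\quad \MSE(f)=\E[(y-f(x))^2],\quad R(\cH)=\inf_{h\in\cH}\MSE(h),\quad D(f_1,f_2)=\|f_1-f_2\|^2.
\]
A \emph{learner} is a jointly measurable, possibly randomized map from samples to models. Samples are i.i.d.\ from $P$, unlabeled points are i.i.d.\ from its marginal, and separate calls to a learner use independent coins. The \emph{expected disagreement} of a learner is $\E[D(f_1,f_2)]$ for two fully independent runs. The letter $C$ denotes a universal constant that may change between occurrences, and $\log$ is the natural logarithm.

We use two standard identities. For $\lambda\in[0,1]$, the ambiguity decomposition \citep{krogh94} states that
\begin{equation}\label{eq:amb}
\MSE\big((1-\lambda)f+\lambda g\big)=(1-\lambda)\MSE(f)+\lambda\MSE(g)-\lambda(1-\lambda)\|f-g\|^2 .
\end{equation}
The case $\lambda=1/2$ is the midpoint identity of \citet{eaton26}. For i.i.d.\ random models $f_1,f_2$ and any fixed $f^*$,
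\begin{equation}\label{eq:var}
\E[D(f_1,f_2)]=2\,\E\|f_1-\E f_1\|^2\le2\,\E\|f_1-f^*\|^2 .
\end{equation}

Our algorithm measures distances between models on small unlabeled samples.

\begin{lemma}[Measuring a distance]\label{lem:measure}
Fix a function $h$ with $|h|\le1$, and let $U$ consist of $t$ unlabeled points. Put $N=t\|h\|^2$ and $\widehat N=\sum_{x\in U}h(x)^2$. Then
\[
\E\widehat N=N,\qquad \E\widehat N^2\le N^2+N,\qquad \E e^{\widehat N-2N}\le1,\qquad \E e^{N/2-\widehat N}\le1 .
\]
\end{lemma}
\begin{proof}
The variable $\widehat N$ is a sum of independent $[0,1]$-valued terms, each with variance at most its mean. This gives the first two claims. For $z\in[0,1]$ we have $e^{\theta z}\le1+(e^\theta-1)z$, so $\E e^{\theta\widehat N}\le\exp((e^\theta-1)N)$. Take $\theta=\pm1$.
\end{proof}

\begin{definition}[Clipped step]
For models $f,g$, an unlabeled sample $U$ and $r\ge1$, let
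\[
\Clip_{U,r}(f,g):=f+\lambda(g-f),\qquad
\lambda:=\min\Big\{1,\ r\Big(\sum_{x\in U}(g(x)-f(x))^2\Big)^{-1/2}\Big\},
\]
with $\lambda=1$ if the sum is zero.
\end{definition}

The next lemma says that a clipped step is short, and that it either matches $g$ or improves on $f$ by a definite amount.

\begin{lemma}[Progress from a clipped step]\label{lem:clip}
Fix $f,g$, let $U$ consist of $t$ unlabeled points, and let $f'=\Clip_{U,r}(f,g)$.
\begin{enumerate}
\item[(a)] We always have $\MSE(f')\le\max\{\MSE(g),\MSE(f)\}$. Except with probability $e^{-r^2/2}$,
\[
\MSE(f')\le\max\Big\{\MSE(g),\ \MSE(f)-\frac{r^2}{4t}\Big\}.
\]
\item[(b)] $\E\big[(t\|f'-f\|^2)^2\big]\le(3r)^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $N,\widehat N$ as in Lemma~\ref{lem:measure} with $h=g-f$. By \eqref{eq:amb},
\[
\MSE(f')=\lambda\,\MSE(g)+(1-\lambda)\big(\MSE(f)-\lambda N/t\big).
\]
This gives the first claim in (a), and also the second when $\lambda=1$. Suppose $\lambda<1$, so that $\widehat N>r^2$. If $N\ge\widehat N/4$, then $\lambda N=rN/\widehat N^{1/2}\ge r^2/4$, as required. Otherwise $\widehat N-2N>r^2/2$, which has probability at most $e^{-r^2/2}$ by Lemma~\ref{lem:measure} and Markov's inequality.

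For (b), let $W=t\|f'-f\|^2=\lambda^2N$ and $s\ge4r^2$. Since $\lambda^2\widehat N\le r^2$, the event $W>s$ implies $N>s$ and $\widehat N<N/4$, and hence $N/2-\widehat N>s/4$. So $\Pr(W>s)\le e^{-s/4}$, and
\[
\E W^2\le16r^4+\int_0^\infty2se^{-s/4}\,ds=16r^4+32\le81r^4.\qedhere
\]
\end{proof}

\section{Recursive Anchoring}\label{sec:recursive}

A \emph{schedule} is a sequence of positive integers $m_0,m_1,\dots$ with $m_j\ge2m_{j-1}$. Fix a schedule and learners $A_0,A_1,\dots$, where $A_j$ takes $m_j$ examples. One should think of $A_j$ as having excess error about $2^{-j}$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Recursive Anchoring at level $j$}

\smallskip
\textbf{Input:} a sample $S$ of size $m_j$, and access to unlabeled points.\\
\textbf{Output:} a model and a credit $w\ge0$.
\begin{enumerate}
\item If $j=0$, return $(A_0(S),0)$.
\item Run level $j-1$ on the first $m_{j-1}$ examples of $S$, and separately on the next $m_{j-1}$. Call the results $(f_1,w_1)$ and $(f_2,w_2)$. Let $\bar f=\frac12(f_1+f_2)$ and $g=A_j(S)$.
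\item Draw a fresh sample $U$ of $2^j$ unlabeled points, and set
\[
\widehat N=\sum_{x\in U}\Big(\frac{f_1(x)-f_2(x)}2\Big)^2,\qquad
w=\max\Big\{0,\ w_1+w_2+\frac{\widehat N}2-3\Big\}.
\]
\item If $w>0$, return $(\bar f,w)$. Otherwise return $(\Clip_{U,4}(\bar f,g),0)$.
\end{enumerate}
\end{minipage}}
\end{center}

Let $F_j$ denote the model returned at level $j$. It is a convex combination of fewer than $2^{j+1}$ base models, and it uses $j2^j$ unlabeled points in total. The pairs $(f_1,w_1)$ and $(f_2,w_2)$ are i.i.d., and $U$ is independent of everything computed in Step~2. The model $g$ is trained on the same data as $f_1$ and $f_2$, and we assume nothing about its dependence on them.

\begin{theorem}[Recursive anchoring]\label{thm:tree}
For every distribution $P$, the following hold.
\begin{enumerate}
\item[(a)] There is a deterministic model $f^*$ with $\E\|F_j-f^*\|^2\le C2^{-j}$ for all $j\ge0$.
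\item[(b)] Let $b\in\R$. If $\E\exp\big(2^i(\MSE(A_i(S))-b)\big)\le e$ for all $i\le j$, then
\[
\E\exp\big(2^j(\MSE(F_j)-b)\big)\le4 .
\]
If the hypothesis holds for all $i$, then $\MSE(f^*)\le b$.
\end{enumerate}
\end{theorem}

In both proofs, for a call at level $j$ we write $N=2^j\|f_1-f_2\|^2/4$. This is the conditional mean of $\widehat N$. By \eqref{eq:amb}, it is also $2^j$ times the accuracy gained by taking the midpoint.

\subsection{An Agreement Upper Bound}

We rescale so that averaging preserves variance exactly. The rescaled variance can then grow only through clipped steps. We show that once it passes a fixed threshold, the probability of a step decays geometrically with the level.

\begin{proof}[Proof of Theorem~\ref{thm:tree}(a)]
Define
\[
Y_j=2^{j/2}(F_j-\E F_j),\qquad \sigma_j=(\E\|Y_j\|^2)^{1/2},\qquad \kappa_j=(\E\|Y_j\|^4)^{1/4}.
\]
Then $\sigma_0,\kappa_0\le1$. For $j\ge1$ let $\xi_j=2^{j/2}(F_j-\bar f)$, and let $p_j$ be the probability that a call at level $j$ has $w=0$. Lemma~\ref{lem:clip}(b) gives $\E\|\xi_j\|^4\le12^4$. Since $\xi_j=0$ when $w>0$, the Cauchy--Schwarz inequality gives $(\E\|\xi_j\|^2)^{1/2}\le12p_j^{1/4}$.

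Let $Y,Y'$ be the two independent copies of $Y_{j-1}$ that correspond to $f_1,f_2$. Then
\[
Y_j=\frac{Y+Y'}{\sqrt2}+(\xi_j-\E\xi_j).
\]
As $Y,Y'$ are independent and centered, the first term has second moment $\sigma_{j-1}^2$. Its fourth moment is
\[
\tfrac14\E\big(\|Y\|^2+\|Y'\|^2+2\langle Y,Y'\rangle\big)^2
=\tfrac12\kappa_{j-1}^4+\tfrac12\sigma_{j-1}^4+\E\langle Y,Y'\rangle^2
\le\tfrac12\kappa_{j-1}^4+\tfrac32\sigma_{j-1}^4 .
\]
Minkowski's inequality now yields
\begin{equation}\label{eq:moments}
\sigma_j\le\sigma_{j-1}+12p_j^{1/4},\qquad
\kappa_j\le0.85\,\kappa_{j-1}+2\sigma_{j-1}+24 .
\end{equation}

We claim that $\sup_j\sigma_j\le C$. This is clear if $\sigma_j<5$ for all $j$. Otherwise let $\tau\ge1$ be the first level with $\sigma_\tau\ge5$, which is a deterministic index. By \eqref{eq:moments}, $\sigma_\tau\le17$ and $\kappa_\tau\le34/0.15<230$. In a call at level $\tau+1$ we have $N=\|Y-Y'\|^2/2$, so Lemma~\ref{lem:measure} gives
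\begin{equation}\label{eq:gain}
\E\widehat N=\sigma_\tau^2\ge25,\qquad \E\widehat N^2\le4\kappa_\tau^4+\sigma_\tau^2\le C .
\end{equation}

Now consider a call at level $\tau+1+i$, where $i\ge0$. It contains $2^i$ calls at level $\tau+1$. These use disjoint data, so their values $\widehat N_1,\dots,\widehat N_{2^i}$ are i.i.d. Every call satisfies $w\ge w_1+w_2+\widehat N/2-3$ with $w_1,w_2,\widehat N\ge0$. By induction on $i$, the credit of our call therefore satisfies
\[
w\ \ge\ \frac12\sum_{a=1}^{2^i}\widehat N_a-3(2^{i+1}-1).
\]
If $w=0$, the average of the $\widehat N_a$ is thus below $12$. By \eqref{eq:gain} and Chebyshev's inequality, $p_{\tau+1+i}\le C2^{-i}$. Summing the first inequality in \eqref{eq:moments} gives
\[
\sup_j\sigma_j\le17+12\sum_{i\ge0}(C2^{-i})^{1/4},
\]
which proves the claim.

Finally, $\|\E F_j-\E F_{j-1}\|=2^{-j/2}\|\E\xi_j\|\le12\cdot2^{-j/2}$. So $\E F_j$ converges in $L^2$ to a model $f^*$, with $\|\E F_j-f^*\|\le C2^{-j/2}$. Hence $\E\|F_j-f^*\|^2=2^{-j}\sigma_j^2+\|\E F_j-f^*\|^2\le C2^{-j}$.
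\end{proof}

\subsection{An Accuracy Upper Bound}

We must check that the algorithm can afford to skip a step whenever it has credit. For this we track the sum of the rescaled excess error and the credit.

\begin{proof}[Proof of Theorem~\ref{thm:tree}(b)]
For a call at level $j$ that returns $(F_j,w)$, let
\[
Z=2^j(\MSE(F_j)-b)+w .
\]
We show by induction that $\E e^Z\le4$, which suffices because $w\ge0$. At level $0$ this follows from the hypothesis. At level $j\ge1$, let $Z_1,Z_2$ be the corresponding quantities for the two recursive calls, and let $X=2^j(\MSE(g)-b)$. By \eqref{eq:amb},
\begin{equation}\label{eq:mid}
2^j(\MSE(\bar f)-b)=Z_1+Z_2-w_1-w_2-N .
\end{equation}
If $w>0$, this gives $Z=Z_1+Z_2+\widehat N/2-N-3$.

If $w=0$, we use that the right side of \eqref{eq:mid} is at most $Z_1+Z_2$. Let $\mathcal B$ be the exceptional event of Lemma~\ref{lem:clip}(a) for $\Clip_{U,4}(\bar f,g)$, defined whether or not the step is taken. Then $Z\le\max\{X,Z_1+Z_2-4\}$ outside $\mathcal B$, and $Z\le\max\{X,Z_1+Z_2\}$ on $\mathcal B$.

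In every case, therefore,
\[
e^Z\le e^X+e^{Z_1+Z_2}\Big(e^{\widehat N/2-N-3}+e^{-4}+\mathbf 1_{\mathcal B}\Big).
\]
Condition on everything except $U$. Lemma~\ref{lem:measure} and Jensen's inequality give $\E_U e^{\widehat N/2-N}\le1$, and Lemma~\ref{lem:clip} gives $\Pr_U(\mathcal B)\le e^{-8}$. So the bracket has conditional mean at most $e^{-3}+e^{-4}+e^{-8}<0.07$. Since $Z_1$ and $Z_2$ are independent,
\[
\E e^Z\le e+0.07\cdot4^2<4 .
\]
For the last claim, Jensen's inequality gives $\MSE(\E F_j)\le\E\,\MSE(F_j)\le b+2^{-j}\log4$. Let $j\to\infty$.
\end{proof}

\section{Application to Arbitrary Training Algorithms}\label{sec:blackbox}

Theorem~\ref{thm:tree}(b) asks that the error of the base learners have exponential tails. A practical algorithm may instead fail outright on a constant fraction of its runs. We now use validation data to reduce the requirement to a bound on the median error.

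\subsection{Aggregation on a Validation Set}

Write $\ell(y,u)=(y-u)^2$, and let $\Gamma(y,u,v)=\frac12\ell(y,u)+\frac12\ell(y,v)-\ell(y,\frac{u+v}2)$ be the gain from taking a midpoint. Since $\Gamma=(u-v)^2/4$, every $\Lambda\ge16$ satisfies
\begin{equation}\label{eq:regular}
0\le\ell(y,u)\le\Lambda,\qquad(\ell(y,u)-\ell(y,v))^2\le\Lambda\,\Gamma(y,u,v).
\end{equation}
The next lemma uses no other property of the loss.

\begin{lemma}[Midpoint aggregation]\label{lem:agg}
Fix finitely many models $h_k$ and weights $\pi_k>0$ with $\sum_k\pi_k\le1$. From $t$ labeled examples one can select a midpoint $\hat h=\frac12(h_i+h_j)$ such that, for every $P$ and every $k$,
\[
\E\exp\Big(\frac t{8\Lambda}\big(\MSE(\hat h)-\MSE(h_k)\big)\Big)\le\pi_k^{-2}.
\]
\end{lemma}
\begin{proof}
Write $\ell_i=\ell(y,h_i(x))$ and $\Gamma_{ij}=\Gamma(y,h_i(x),h_j(x))$, and denote sample averages by hats. Let $\eta=1/(8\Lambda)$ and $c_i=\log(1/\pi_i)/(\eta t)$. We first select $i$ to minimize $\hat\ell_i+2c_i$, and then select $j$ to minimize $\hat\ell_j-\hat\Gamma_{ij}+2c_j$.

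Fix $k$. For a fixed pair $(i,j)$, the loss of its midpoint minus the loss of $h_k$ is
\[
T_{ij}=(\ell_i-\ell_k)+\tfrac12(\ell_j-\ell_i)-\Gamma_{ij}.
\]
By \eqref{eq:regular}, $|T_{ij}|\le\Lambda$ and $|T_{ij}|\le\sqrt{\Lambda\Gamma_{ik}}+\frac32\sqrt{\Lambda\Gamma_{ij}}$. The latter gives $\eta T_{ij}^2\le\frac12(\Gamma_{ij}+\Gamma_{ik})$. Since $e^{-z-z^2}\le1-z$ for $|z|\le\frac12$,
\[
\E\exp\Big(-\eta T_{ij}-\frac\eta2(\Gamma_{ij}+\Gamma_{ik})\Big)\le1-\eta\E T_{ij}\le e^{-\eta\E T_{ij}} .
\]
Put $\Delta_{ij}=\hat T_{ij}+\frac12(\hat\Gamma_{ij}+\hat\Gamma_{ik})+c_i+c_j$. Multiplying over the $t$ examples and summing over pairs gives
\[
\E\sum_{i,j}\exp\big(\eta t(\E T_{ij}-\Delta_{ij})\big)\le\sum_{i,j}\pi_i\pi_j\le1 .
\]
For the selected pair, compare each of the two minimizations with the choice $k$:
\[
\Delta_{ij}=\big(\tfrac12\hat\ell_i+c_i\big)+\big(\tfrac12\hat\ell_j-\tfrac12\hat\Gamma_{ij}+c_j\big)-\hat\ell_k+\tfrac12\hat\Gamma_{ik}\le2c_k .
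\]
Keeping only the selected term of the sum proves the lemma.
\end{proof}

\subsection{The General Reduction}\label{sec:reduction}

\begin{theorem}[Agreement from median accuracy]\label{thm:reduction}
Let $\Lambda\ge16$ and $\gamma_j=\Lambda2^{-j}$. Let $(n_j)$ be a schedule, and let $A_j$ be any learner on $n_j$ examples. There are learners $B_j$, using $2n_j$ labeled examples and at most $j/\gamma_j$ unlabeled points, such that the following hold for every $P$.
\begin{enumerate}
\item[(a)] There is a deterministic model $f^*$ with $\E\|B_j(S)-f^*\|^2\le C\gamma_j$ for all $j\ge0$.
\item[(b)] Let $b\ge0$. If $\Pr\big(\MSE(A_i(S))\le b+\gamma_i\big)\ge\frac12$ for all $i\le j$, then
\[
\E\exp\Big(\frac{\MSE(B_j(S))-b}{160\,\gamma_j}\Big)\le4 .
\]
If the hypothesis holds for all $i$, then $\MSE(f^*)\le b$.
\end{enumerate}
The output of $B_j$ is a convex combination of at most $\max\{2,1/\gamma_j\}$ models returned by $A_0,\dots,A_j$.
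\end{theorem}
\begin{proof}
We first build a learner $A_j'$ on $2n_j$ examples whose error has exponential tails. For each depth $i=0,\dots,j$, it runs $A_{j-i}$ on $2^i$ disjoint blocks of the first $n_j$ examples. This is possible because $2^in_{j-i}\le n_j$. It gives weight $2^{-2i-1}$ to each model of depth $i$, and it applies Lemma~\ref{lem:agg} with $t=2^j\le n_j$ of the remaining examples.

Assume the hypothesis of (b). Let $I$ be the least depth $i$ at which some model has error at most $b+\gamma_{j-i}=b+2^i\gamma_j$. Depth $j$ always qualifies, since $b\ge0$ and the loss is at most $\gamma_0=\Lambda$. Models of equal depth are independent, so $\Pr(I=i)\le2^{-2^{i-1}}$ for $i\ge1$. Applying Lemma~\ref{lem:agg} conditionally on the trained models,
\[
\E\exp\Big(\frac{\MSE(A_j'(S))-b}{8\gamma_j}\Big)
\le\E\big[2^{4I+2}e^{2^I/8}\big]
\le4e^{1/8}+\sum_{i\ge1}2^{4i+2}e^{2^i/8}\,2^{-2^{i-1}}<e^{10}.
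\]
The series converges because $\frac12\log2>\frac18$, and the total is less than $15000$. By Jensen's inequality,
\begin{equation}\label{eq:boosted}
\E\exp\Big(\frac{\MSE(A_j'(S))-b}{80\gamma_j}\Big)\le e .
\end{equation}
The same bound holds at every index below $j$.

Let $q=\lceil\log_2(80\Lambda)\rceil$, so that $80\gamma_j\le2^{-(j-q)}\le160\gamma_j$. Run Algorithm~1 with the base learners $A_q',A_{q+1}',\dots$, and set $B_j=F_{j-q}$ for $j\ge q$. For these $j$, both claims follow from Theorem~\ref{thm:tree}, \eqref{eq:boosted} and Jensen's inequality. The learner uses $(j-q)2^{j-q}\le j/\gamma_j$ unlabeled points and combines at most $4\cdot2^{j-q}\le1/\gamma_j$ models. For $j<q$ set $B_j=A_j'$. Then (a) is trivial because $\gamma_j>1/80$, and (b) follows from \eqref{eq:boosted}.
\end{proof}

The learner $B_j$ calls $A_i$ at most $(j-i+1)2^{j-i}$ times. The total number of examples passed to the base learners is therefore at most $(j+1)^2n_j$. For a power law with exponent $\beta<1$ we can take $n_i\asymp2^{i/\beta}$, and the total is then $O_\beta(n_j)$.

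\subsection{A Learning Curve Bound}

For a learner $A$ and a distribution $P$, let $L(m)$ be the smallest median of $\MSE(A(S))$ over $S\sim P^m$ and the coins of $A$.

\begin{theorem}[Agreement at the rate of the learning curve]\label{thm:curve}
Let $A$ be any learner, and let $(16+\log_2n)/n\le\gamma\le1$. There is a learner $B$ that uses $n$ examples in total, outputs a convex combination of at most $2/\gamma$ models returned by $A$, and satisfies the following for every $P$.
\begin{enumerate}
\item[(a)] Its expected disagreement is at most $C\gamma$.
\item[(b)] Suppose $b\ge0$ and $L(m)\le b+\gamma n/m$ for all $1\le m\le n$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\MSE(B(S))\le b+C\gamma\log(4/\delta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:reduction} with $\Lambda=\gamma n$, $n_i=2^i$ and $A_i=A$, so that $\gamma_i=\gamma n/n_i$. Let $j$ be the largest integer with $2^j\le n/4$, and let $B=B_j$. Then $4\gamma\le\gamma_j\le8\gamma$. This learner needs at most $n/2$ labeled examples and at most $(\log_2n)/(4\gamma)\le n/4$ unlabeled points, which we take from the rest of the sample. Part (a) follows from \eqref{eq:var}, and part (b) from Markov's inequality.
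\end{proof}

Taking $b=L(n)$ gives the statement in the introduction. To remove the $O(\gamma)$ loss in accuracy, we use $B(S)$ as an anchor for the model that $A$ trains on the full sample.

\begin{corollary}[No loss in accuracy]\label{cor:lossless}
In the setting of Theorem~\ref{thm:curve}, fix $\delta\in(0,1)$. There is a learner $B'$, using the same sample $S$ and $\lceil1/\gamma\rceil$ further unlabeled points, whose expected disagreement is at most $C\gamma\log(8/\delta)$ for every $P$. Under the hypothesis of part (b), with probability at least $1-\delta$,
\[
\MSE(B'(S))\le\max\{\MSE(A(S)),\,b\}.
\]
\end{corollary}
\begin{proof}
Let $C_1\ge1$ be the constant in Theorem~\ref{thm:curve}(b). Let $U$ be the $t=\lceil1/\gamma\rceil$ further points, let $r^2=4tC_1\gamma\log(8/\delta)$, and set $B'(S)=\Clip_{U,r}(B(S),A(S))$. Except with probability $\delta/2$ we have $\MSE(B(S))-r^2/(4t)\le b$. Also $e^{-r^2/2}\le\delta/2$, so Lemma~\ref{lem:clip}(a) gives the accuracy claim. Lemma~\ref{lem:clip}(b) gives $\E\|B'(S)-B(S)\|^2\le9r^2/t$, and the agreement claim follows from the triangle inequality.
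\end{proof}

\section{Application to Arbitrary Model Classes}\label{sec:classes}

For a nonempty class $\cH$ of models, the \emph{excess risk} of $f$ is $\MSE(f)-R(\cH)$. Let $\varepsilon_n(\cH)$ be the infimum of all $\varepsilon\ge0$ for which some learner on $n$ examples has, for every $P$, excess risk at most $\varepsilon$ with probability at least $2/3$. The learner may be improper and need not agree with itself. We call $\cH$ \emph{learnable} if $\varepsilon_n(\cH)\to0$.

Our reduction needs accuracy at all sample sizes below $n$. For distribution-free learning this is automatic, because a small sample can be padded with a dummy point.

\begin{lemma}[Learning from fewer examples]\label{lem:pad}
Let $\rho_n=C_0\big(\varepsilon_n(\cH)+\log(2n)/n\big)$ for a large enough universal constant $C_0$. For all $1\le m\le n$ there is a learner on $m$ examples that, for every $P$, has excess risk at most $\rho_nn/m$ with probability at least $1/2$.
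\end{lemma}
\begin{proof}
The case $m=1$ is trivial, so let $t=\lfloor m/2\rfloor\ge m/3$ and $p=t/(12n)$. Let $A$ be a learner on $n$ examples with excess risk at most $\varepsilon=\varepsilon_n(\cH)+1/n$ at confidence $2/3$. Fix $x_0\in\cX$. For each $v\in\{0,1/n,\dots,1\}$ let
\[
P_v=pP+(1-p)\delta_{(x_0,v)} .
\]
We simulate a run of $A$ on $P_v$, using our first $t$ examples for the draws from $P$, and call the result $f_v$. If these examples run out we set $f_v=0$. By Markov's inequality this has probability at most $1/12$. We then aggregate the $n+1$ models $f_v$ by Lemma~\ref{lem:agg}, with uniform weights, $\Lambda=16$ and $t$ further examples.

Fix $h\in\cH$ with $\MSE(h)\le R(\cH)+1/n$, and let $v$ be the grid point nearest to $h(x_0)$. With probability at least $2/3-1/12$,
\[
p\,\MSE_P(f_v)\le\MSE_{P_v}(f_v)\le\MSE_{P_v}(h)+\varepsilon\le p\,\MSE_P(h)+n^{-2}+\varepsilon .
\]
Except with probability $1/12$, the error of the aggregate exceeds that of $f_v$ by at most $(128/t)\log(12(n+1)^2)$. So with probability at least $1/2$ its excess risk is at most
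\[
\frac1n+\frac{12(n\varepsilon_n(\cH)+2)+128\log(12(n+1)^2)}t\le\frac{\rho_nn}m.\qedhere
\]
\end{proof}

\begin{theorem}[Agreement at the minimax rate]\label{thm:class}
Let $\cH$ be learnable, and let $\rho_n$ be as in Lemma~\ref{lem:pad}. There are learners $B_n$ on $n$ examples, and for every $P$ a deterministic model $f_P^*$ with $\MSE(f_P^*)\le R(\cH)$, such that for all $n\ge1$ and $\delta\in(0,1)$,
\[
\E\|B_n(S)-f_P^*\|^2\le C\rho_n,\qquad
\Pr\big(\MSE(B_n(S))>R(\cH)+C\rho_n\log(4/\delta)\big)\le\delta .
\]
In particular, runs on $n$ and $n'$ examples have expected disagreement at most $C(\rho_n+\rho_{n'})$.
\end{theorem}
\begin{proof}
We may take $C_0$ large enough that $n\rho_n\ge16+\log_2n$. Let $\Lambda=16$. Let $s_i\ge1$ be the least sample size at which some learner has, for every $P$, excess risk at most $\gamma_i=16\cdot2^{-i}$ with probability at least $1/2$. This is finite because $\cH$ is learnable. The numbers $n_j=\max_{i\le j}2^{j-i}s_i$ form a schedule. Let $A_j$ be a learner that attains $s_j$ and ignores its surplus examples. The hypothesis of Theorem~\ref{thm:reduction}(b) then holds at every level with $b=R(\cH)$. Let $f_P^*$ be the model given by that theorem. None of these choices depends on $n$.

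Now fix $n$. If $\rho_n>1$, any learner will do. Otherwise let $j$ be the largest integer with $2^j\le1/\rho_n$, so that $\gamma_j\le32\rho_n$. It suffices to show that the level-$j$ learner of Theorem~\ref{thm:reduction} can be run on $n$ examples. For $i\le j$, let
\[
m=\lceil n\rho_n2^i/16\rceil\le n\rho_n2^i/8\le n .
\]
Lemma~\ref{lem:pad} gives $s_i\le m$. Hence $2n_j\le n\rho_n2^j/4\le n/4$. The number of unlabeled points is at most $j2^j/16\le(\log_2n)/(16\rho_n)\le n/16$.
\end{proof}

A class of pseudo-dimension $d\ge1$ has $\varepsilon_n(\cH)=O(d\log(2n)/n)$, by aggregation over an empirical cover \citep{haussler92,rakhlin17}. So excess risk and disagreement of this order can be achieved together. This covers regression trees of any given depth, and ReLU networks of any given size with outputs truncated to $[0,1]$ \citep{bartlett19}. No flatness of the risk as a function of the model size is needed.

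For finite classes we record the labeled and unlabeled costs separately.

\begin{corollary}[Finite classes]\label{cor:finite}
Let $|\cH|=M\ge2$ and $\varepsilon\in(0,\frac12)$. There is a learner whose expected excess risk and expected disagreement are both at most $\varepsilon$ for every $P$. It uses $O(\log M/\varepsilon)$ labeled examples and $O(\log(1/\varepsilon)/\varepsilon)$ unlabeled points, and it outputs a convex combination of $O(1/\varepsilon)$ members of $\cH$.
\end{corollary}
\begin{proof}
Let $\Lambda=16$ and $n_j=2^j\lceil8\log(2M^2)\rceil$. Let $A_j$ be the rule of Lemma~\ref{lem:agg} on $\cH$ with uniform weights. By Markov's inequality, its excess risk exceeds $\gamma_j$ with probability at most $1/2$. Apply Theorem~\ref{thm:reduction} with $\gamma_j$ a small constant multiple of $\varepsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Rate of Agreement}

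An accurate learner must respond to changes in the distribution, and so it must also respond to sampling noise. In this subsection the learner may know the marginal distribution of $x$.

\begin{theorem}[Disagreement lower bound]\label{thm:lower}
Suppose there are points $x_1,\dots,x_d$ such that for every $a\in\{0,1\}^d$, some $h\in\cH$ has $|h(x_i)-a_i|\le1/1000$ for all $i$. If a learner on $n$ labeled examples has expected excess risk at most $1/500$ for every $P$, then its expected disagreement is at least $d/(50n)$ for some $P$.
\end{theorem}
\begin{proof}
Let $x$ be uniform on the $d$ points, and let the label at $x_i$ be Bernoulli with mean $\theta_i=\sin^2\phi_i$. Draw the $\phi_i$ independently and uniformly from $[0,\pi/2]$. Direct integration gives
\[
\Var(\theta_i)=\tfrac18,\qquad\E\min\{\theta_i,1-\theta_i\}^2=\tfrac38-\tfrac1\pi .
\]
Let $f$ be the output of the learner, and let $\mu_i(\phi)=\E[f(x_i)\mid\phi]$. Let $\bar\mu_i$ be the average of $\mu_i$ over $\phi_i$ alone. The accuracy assumption and Jensen's inequality give
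\[
\frac1d\sum_i\E(\mu_i-\theta_i)^2\le\frac38-\frac1\pi+\frac2{1000}+\frac1{500}<\frac1{16}.
\]
Since $\bar\mu_i$ is independent of $\theta_i$, we have $\E(\bar\mu_i-\theta_i)^2\ge1/8$. By the triangle inequality,
\[
\frac1d\sum_i\E(\mu_i-\bar\mu_i)^2\ge\Big(\frac1{\sqrt8}-\frac14\Big)^2>\frac1{100}.
\]
The function $\mu_i$ is a polynomial in $\theta$, and the Fisher information of the sample about $\phi_i$ is $4n/d$. So the Cram\'er--Rao inequality gives $\Var(f(x_i)\mid\phi)\ge\frac d{4n}(\partial\mu_i/\partial\phi_i)^2$. The Poincar\'e inequality on an interval of length $\pi/2$ gives $\E(\partial\mu_i/\partial\phi_i)^2\ge4\E(\mu_i-\bar\mu_i)^2$. By \eqref{eq:var}, the expected disagreement averaged over $\phi$ is therefore
\[
\frac2d\sum_i\E\,\Var(f(x_i)\mid\phi)\ge\frac{2d}n\cdot\frac1{100}.\qedhere
\]
\end{proof}

Consider the class of all $M=2^d$ binary functions on $d\ge2$ points, and let $\alpha\le1/500$. Expected excess risk $\alpha$ requires $\Omega(d/\alpha)$ examples by the usual argument. Spread mass $16\alpha$ evenly over $d-1$ of the points and label them by a random member of the class. If $n\le(d-1)/(32\alpha)$, each of these points is unseen with probability at least $1/2$, and the expected excess risk is at least $2\alpha$. Together with Theorem~\ref{thm:lower} and Corollary~\ref{cor:finite}, this shows that the worst-case labeled sample complexity of expected excess risk $\alpha$ and expected disagreement $\gamma$, over classes of size $M\ge4$, is
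\[
\Theta\Big(\frac{\log M}\alpha+\frac{\log M}\gamma\Big).
\]

The same theorem shows that the additive term in Theorem~\ref{thm:class} is necessary.

\begin{corollary}[Tightness of the additive term]
For every large enough $n$ there is a finite class with $\varepsilon_n(\cH)=0$ for which the following holds. Every learner on $n$ examples with expected excess risk at most $1/500$ for all $P$ has expected disagreement $\Omega(\log n/n)$ for some $P$.
\end{corollary}
\begin{proof}
Let $d=\lfloor\frac15\log_2n\rfloor$, $\cX=\{1,\dots,d\}$ and $\eta=1/1000$. For $a\in\{0,1\}^d$ define
\[
h_a(i)=(1-\eta)a_i+\eta\sum_{l=1}^da_l2^{-l}.
\]
Theorem~\ref{thm:lower} applies to this class, so it remains to show that $\varepsilon_n(\cH)=0$.

Distinct members differ by at least $\Delta=\eta2^{-d}$ at every point. Let $\zeta=\Delta^2/16$. For large $n$, Hoeffding's inequality shows that with probability at least $2/3$, all empirical errors are within $\zeta$ of their means. On this event, consider the two members with the smallest empirical errors. If these errors differ by more than $2\zeta$, output the better member, which is a true minimizer. Otherwise both members have excess risk at most $4\zeta$, and we output their midpoint. By \eqref{eq:amb} its excess risk is at most $4\zeta-\Delta^2/4=0$.
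\end{proof}

\subsection{The Size of the Ensemble}

Next we show that the ensemble size in Corollary~\ref{cor:finite} is optimal, and that no amount of data can reduce it.

\begin{theorem}[Agreement requires large ensembles]
For every $k\ge1$ there is a finite class $\cH$ with the following property. Suppose a learner, on any fixed number of examples, always outputs a convex combination of at most $k$ members of $\cH$, and has expected excess risk at most $1/50$ for every $P$. Then its expected disagreement exceeds $1/(2048k)$ for some $P$.
\end{theorem}
\begin{proof}
Choose $z_1,\dots,z_M$ on the sphere $\mathbb S^{16k}\subset\R^{16k+1}$ so that every point of the sphere is within angle $\pi/100$ of one of them. Let $x=(u,s)$, where $u$ is uniform on the sphere and $s$ is independent and uniform on $\{\pm1\}^M$. The class consists of the models
\[
h_i(x)=\tfrac12+\tfrac38\,\mathrm{sign}\langle z_i,u\rangle+\tfrac18s_i,\qquad i=1,\dots,M .
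\]
For $z$ on the sphere, let $P_z$ have the labels $y_z(x)=\mathbf 1\{\langle z,u\rangle>0\}$. Under $P_z$ we have $R(\cH)\le\frac1{32}+\frac1{100}$.

Write the output as $\sum_ia_ih_i$, where $a$ is a probability vector with at most $k$ nonzero entries. Let $\bar a(z)$ be the mean of $a$ under $P_z$, and let $\bar f_z=\sum_i\bar a_i(z)h_i$. The map $\bar a$ is continuous, because $P_z$ is continuous in total variation. The expected error of the learner is at most $\frac1{32}+\frac1{100}+\frac1{50}<\frac1{16}$, so
\begin{equation}\label{eq:close}
\|\bar f_z-y_z\|\le\tfrac14\qquad\text{for all }z .
\end{equation}

Suppose that the expected disagreement is at most $1/(2048k)$ for every $z$. The $s_i$ are orthonormal and orthogonal to all functions of $u$, so \eqref{eq:var} gives $\E\sum_i(a_i-\bar a_i)^2\le1/(64k)$. Put $\tau=1/(8k)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:light}
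\sum_i\min\{\bar a_i,\tau\}=\E\sum_{i:\,a_i>0}a_i\min\Big\{1,\frac\tau{\bar a_i}\Big\}
\le\E\sum_{i:\,a_i>0}\big(\tau+|a_i-\bar a_i|\big)\le\frac18+\frac18 .
\end{equation}

Define $T(z)\in\R^M$ by $T_i(z)=\max\{\bar a_i(z)-\tau,0\}$. This vector is continuous in $z$ and has at most $8k$ nonzero entries. A Vandermonde matrix $\Phi$ with $16k$ rows and distinct nodes is injective on such vectors. By the Borsuk--Ulam theorem, the continuous map $\Phi T:\mathbb S^{16k}\to\R^{16k}$ takes equal values at some antipodal pair. For this pair, $T(z)=T(-z)$.

By \eqref{eq:light}, each of $\bar f_z$ and $\bar f_{-z}$ is then $\sum_iT_i(z)h_i$ plus a function with values in $[0,\frac14]$. So $\|\bar f_z-\bar f_{-z}\|\le\frac14$. With \eqref{eq:close} this gives $1=\|y_z-y_{-z}\|\le\frac34$, a contradiction.
\end{proof}

\section{Generalization to Strongly Convex Losses and Cross-Entropy}\label{sec:general}

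We now let predictions lie in a compact convex subset $K$ of a Euclidean space, with norm $|\cdot|$ and diameter at most $1$. Squares of differences become squared norms, and $\MSE$ becomes the risk $R(f)=\E[\ell(y,f(x))]$, also in the definition of $L(m)$.

The proof of Theorem~\ref{thm:curve} used the loss in only two ways. Lemma~\ref{lem:clip} and the induction in Theorem~\ref{thm:tree}(b) need \eqref{eq:amb} only as an upper bound on its left side. That is, they need $\ell(y,\cdot)$ to be $2$-strongly convex. Lemma~\ref{lem:agg} and the construction of $A_j'$ need only \eqref{eq:regular}. The agreement bound does not involve the loss, and its proof holds for vector-valued models as written.

\subsection{Strongly Convex Losses}

\begin{theorem}[Strongly convex losses]
Suppose each $\ell(y,\cdot):K\to[0,G]$ is $\mu$-strongly convex and $G$-Lipschitz. Let $A$ be any learner, and let $\gamma\le1$ satisfy $\gamma n\ge16+16G^2/\mu^2+\log_2n$. There is a learner $B$ on $n$ examples whose expected disagreement is at most $C\gamma$ for every $P$. If $b\ge0$ and $L(m)\le b+\mu\gamma n/(2m)$ for all $m\le n$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
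\[
R(B(S))\le b+C\mu\gamma\log(4/\delta).
\]
\end{theorem}
\begin{proof}
The loss $2\ell/\mu$ is $2$-strongly convex, so its midpoint gain satisfies $\Gamma\ge|u-v|^2/4$. Its range and its Lipschitz constant are both at most $2G/\mu$. Hence it satisfies \eqref{eq:regular} with $\Lambda=\gamma n$, and the proof of Theorem~\ref{thm:curve} applies to it.
\end{proof}

\subsection{Cross-Entropy}

Let the labels be $\{1,\dots,V\}$, let models output probability vectors, and let $\ell(y,u)=-\log u_y$. This loss is unbounded, and it is flat in all coordinates but one. We measure disagreement by the squared Hellinger distance
\[
D_H(f_1,f_2)=\E_x\sum_{y=1}^V\Big(\sqrt{f_1(x)_y}-\sqrt{f_2(x)_y}\Big)^2 .
\]
The idea is to run Algorithm~1 on the square roots of the probabilities, where cross-entropy has a strongly convex extension.

\begin{theorem}[Cross-entropy]
Let $A$ be any learner, and let $\gamma\le1$ satisfy $\gamma n\ge16+4\log(nV)$. There is a learner $B$ on $n$ examples whose independent runs satisfy $\E[D_H(f_1,f_2)]\le C\gamma$ for every $P$. If $b\ge0$ and $L(m)\le b+\gamma n/m$ for all $m\le n$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
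\[
R(B(S))\le b+C\gamma\log(4/\delta).
\]
\end{theorem}
\begin{proof}
\emph{Smoothing.} Replace each prediction $u$ of $A$ by $(1-1/n)u+\mathbf 1/(nV)$. This raises the loss by at most $2/n\le\gamma$, so the hypothesis holds with $b+\gamma$ in place of $b$. On the convex set of smoothed predictions, the loss lies in $[0,\log(nV)]$. Let $t=\ell(y,u)-\ell(y,v)$. Integrating the inequality $\tanh s\ge s/(1+s)$, valid for $s\ge0$, gives
\[
\Gamma(y,u,v)=\log\cosh(t/2)\ge\frac{t^2}{8+4|t|}.
\]
So \eqref{eq:regular} holds with $\Lambda=\gamma n$, and the learners $A_j'$ satisfy \eqref{eq:boosted} with $b+\gamma$.

\emph{Lifting.} Let $K=\{z\in\R_{\ge0}^V:\|z\|_2\le1\}$ with the norm $|z|=\|z\|_2/\sqrt2$, in which $K$ has diameter at most $1$. Define
\[
\tilde\ell(y,z)=-2\log z_y+\|z\|_2^2-1 .
\]
This loss is $2$-strongly convex where it is finite, and $\tilde\ell(y,\sqrt u)=\ell(y,u)$ for every probability vector $u$. Run Algorithm~1 on the coordinatewise square roots of the outputs of the $A_j'$, which have positive entries. Choose the levels as in Theorems~\ref{thm:reduction} and~\ref{thm:curve}. This gives a $K$-valued model with expected disagreement at most $C\gamma$, whose $\tilde\ell$-risk obeys the claimed bound.

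\emph{Decoding.} For $z\in K$, put $s=\|z\|_2^2$ and $\psi(s)=1-se^{1-s}\ge0$. We output the probability vector
\[
Q(z)_y=z_y^2e^{1-s}+\psi(s)/V .
\]
Since $-\log Q(z)_y\le\tilde\ell(y,z)$, decoding does not increase the risk. It remains to show that $z\mapsto\sqrt{Q(z)}$ is Lipschitz with a universal constant.

The $y$th coordinate of $\sqrt{Q(z)}$ is the Euclidean length of the pair $\big(z_ye^{(1-s)/2},\sqrt{\psi(s)/V}\big)$. The map $z\mapsto ze^{(1-s)/2}$ has Jacobian $e^{(1-s)/2}(I-zz^\top)$, whose operator norm is at most $\sqrt e$. Also $|\psi'(s)|=(1-s)e^{1-s}$ and $\psi(s)\ge(1-s)^2/2$ on $[0,1]$. So $\sqrt\psi$ is $(e/\sqrt2)$-Lipschitz in $s$, and hence $\sqrt2e$-Lipschitz in $z$. Therefore
\[
\big\|\sqrt{Q(z)}-\sqrt{Q(z')}\big\|_2^2\le(e+2e^2)\|z-z'\|_2^2\le36\,|z-z'|^2,
\]
and the bound on $D_H$ follows.
\end{proof}

\end{document}
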